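# The Trade-off Between Data Rate and Convergence Speed in Network Utility Maximization with Private Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a network utility maximization (NUM) problem can be solved when the utilities are private and each agent exchanges, on average, $r$ bits per iteration with a manager that knows the constraints. Over all algorithms and quantizers, the best worst-case speed of exponential convergence is of order $\log(1+r)$ for every $r>0$. At high rates it equals $2\log r+O(\log\log r)$. The constants do not depend on the number of agents, the constraints or any condition number. The converse holds even for smooth, strongly concave utilities, while the matching scheme needs neither property. In particular, $M$ agents can reach a loss of $\varepsilon$ per agent in $O(\log(1/\varepsilon))$ iterations with $O(\log(1/\varepsilon))$ bits on each link. The resulting total of $O(M\log(1/\varepsilon))$ bits is optimal.

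## I. Introduction

### A. Motivation

In the NUM framework [1], a network must share its resources among agents whose utilities it does not know. Everything it learns about them arrives over channels of finite capacity. A designer therefore needs to know what convergence speed a given data rate can buy.

Nekouei, Alpcan, Nair and Evans [2] posed this question for the quantized primal-dual (PD) algorithm. They measured speed by the *distance decay exponent* (DDE), the exponential rate of decay of the mean square distance (MSD) from the optimum. Their universal bound on the speed is linear in the data rate. They also showed that the speed saturates for zoom-in quantizers on quadratic problems, and they gave a scheme that inherits the speed of the unquantized iteration.

These results leave the true trade-off open. They do not say whether conditioning and network size are real obstacles, or whether diminishing returns at high rates are specific to one algorithm. We answer both questions for networks with a manager.

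### B. Related Work

Magnússon *et al.* [3] and Michelusi *et al.* [4] showed how to quantize a linearly convergent algorithm while keeping linear convergence. The resulting speed depends on the conditioning of the problem. Recent low-bit resource allocation [5] also assumes smoothness and strong convexity. Lin *et al.* [6] found the optimal contraction factor within classes of quantized gradient methods, for a single worker in high dimension.

Tsitsiklis and Luo [7] proved that two parties need $\Theta(\log(1/\varepsilon))$ bits to minimize a sum of two convex functions of one variable. Brânzei and Nisan [8] showed that locating the crossing of two monotone sequences of length $n$ takes $\Omega(\log n/\log t)$ rounds of $t$ bits, for $\log n\le t\le n$. This is the closest precedent for our converse. Our bound has the sharp leading constant, covers all rates, and allows the bit budget to be shared among agents and iterations.

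For many agents and no condition number, Dong *et al.* [9] gave an algorithm that makes $O(M\log(M/\varepsilon))$ adaptive subgradient calls when each term has bounded dimension. Ghadiri *et al.* [10] obtained $O(ML\log(M/\varepsilon))$ bits in that setting, with $L$-bit subgradients and a free downlink. For real-valued utilities, $L$ grows with $\log(1/\varepsilon)$, so this does not give exponential convergence at a bounded data rate.

Several earlier ideas enter our proofs. The outer iteration is a cutting-plane method [11] with averaged prices [12]. It converges for the reason that iterative refinement does [13], [14]: a model with small *relative* error gives a fixed factor of progress. The bit count is inspired by the link between Hilbert geometry and the approximation of convex bodies [15]. The converse adapts the counting of revealed coordinates used for pointer chasing in [16]. No theorem from these papers is needed.

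### C. Contributions

We characterize the optimal worst-case DDE up to absolute constants at all rates, and with the exact leading constant at high rates (Theorem 1). This follows from two non-asymptotic results.

The first is a converse for arbitrary randomized algorithms with variable-length messages (Theorem 2). The second is a deterministic scheme that matches it (Theorem 3). In its simplest form, the scheme halves its error bound in every iteration, using a constant average number of bits on each link. To our knowledge, no earlier method achieved a speed independent of network size and conditioning at a bounded rate per agent.

Section II gives the model and Section III states the trade-off. Section IV describes the scheme, and Section V concludes. The proofs are in the appendices.

## II. System Model and Problem Formulation

Consider $M\ge2$ agents and the problem

$$
\underset{\boldsymbol x\in\mathcal X}{\text{maximize}}\quad\sum_{i=1}^M U_i(x^i). \tag{1}
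$$

We make two assumptions.

1. Each $U_i$ belongs to the class $\mathcal U$ of concave, 1-Lipschitz functions on $[0,1]$, and is known only to agent $i$.
2. The set $\mathcal X\subseteq[0,1]^M$ is nonempty, compact and convex, and is known to the manager.

Thus $\mathcal X$ may encode any number of constraints $A\boldsymbol x=\boldsymbol b$ or $A\boldsymbol x\le\boldsymbol b$. Other bounded ranges and known Lipschitz bounds reduce to this case by scaling. We write $\mathcal S\subset\mathcal U$ for the twice continuously differentiable utilities with $-3/2\le U''\le-1/2$.

Logarithms are natural. The symbols $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### A. Quantizer Structure

In iteration $k=1,2,\dots$, the manager sends a binary message to each agent, and the agents reply simultaneously. The manager then selects an allocation $\boldsymbol x_k\in\mathcal X$.

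A message may depend on the sender's private information, on everything the sender has received, and on random seeds independent of the utilities. Messages have variable length and are prefix-free given the receiver's history, so silence carries no free information. A collection of such rules is a *quantization scheme* $\mathcal Q$. No particular update rule is imposed.

Let $\boldsymbol x^\star$ solve (1). The loss at time $k$ is

$$
L_k=\sum_i U_i(x^{i\star})-\sum_iU_i(x_k^i).
$$

For utilities in $\mathcal S$, strong concavity gives $L_k\ge\frac14\|\boldsymbol x_k-\boldsymbol x^\star\|_2^2$.

### B. Communication Graph and Communication Cost

The graph is a star, obtained by merging the network nodes of [2] into one manager. A scheme has *rate $r$* if, for every $k$ and all utilities, each link carries at most $rk$ bits during the first $k$ iterations. Both directions are counted.

**Definition 1.** The minimax loss and minimax MSD per agent are

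$$
e_k(M,r)=\frac1M\sup_{\mathcal X}\inf_{\mathcal Q}\sup_{U_i\in\mathcal U}\mathsf E[L_k],\qquad
d_k(M,r)=\frac1M\sup_{\mathcal X}\inf_{\mathcal Q}\sup_{U_i\in\mathcal S}\mathsf E\|\boldsymbol x_k-\boldsymbol x^\star\|_2^2,
$$

where $\mathcal Q$ ranges over schemes of rate $r$. The *optimal DDE* is $\liminf_k\frac1k\log d_k(M,r)$.

Note that $d_k\le4e_k$. The worst case is taken at each time $k$, so these quantities describe guarantees that are uniform over the utility class.

## III. Results and Discussions

### A. Asymptotic Behavior of the MSD and the Loss

**Theorem 1.** *For every $M\ge2$ and $r>0$, every limit point $\gamma$ of $\frac1k\log d_k(M,r)$ or of $\frac1k\log e_k(M,r)$ satisfies*

$$
-C\log(1+r)\le\gamma\le-c\log(1+r).
$$

*For $r\ge3$, it also satisfies*

$$
|\gamma+2\log r|\le2\log\log r+C .
$$

*Proof:* See Appendix A.

A bound linear in the rate, like those in [2], therefore has the correct order at low rates only. At high rates the best contraction factor per iteration is $r^{-2}$, up to logarithmic factors. Every algorithm has diminishing returns, although the best ones do not saturate.

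The same bounds hold for $\mathcal S$ and for $\mathcal U$. Arbitrary concave utilities under arbitrary convex constraints thus have the same exponent, to this accuracy, as utilities with condition number three.

### B. The MSD and the Loss in the Non-asymptotic Regime

The converse uses a network in which each resource is shared by two agents.

**Theorem 2.** *Let $N=\lfloor M/2\rfloor$ and*

$$
\mathcal X=\{\boldsymbol x\in[0,1]^M:\ x^{2j-1}+x^{2j}=1,\ 1\le j\le N\}.
$$

*For every $k\ge1$, $r>0$ and integer $q\ge16$, there is a distribution on $\mathcal S^M$ with the following property. If the expected total number of bits sent by the agents in $k$ iterations is at most $rMk$, then*

$$
\mathsf E\|\boldsymbol x_k-\boldsymbol x^\star\|_2^2\ge\frac M{12}(64q)^{-2\nu},
\qquad
\nu=\frac{1+k\min\{3r,\ 1+24r/q\}}{1-8/q}. \tag{2}
$$

*This remains true if the manager's messages are unlimited, all messages become public at the end of each iteration, and $x_k^i$ is computed by agent $i$ with knowledge of $U_i$.*

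*Proof:* See Appendix B.

The last sentence makes the bound applicable to the decentralized PD architecture of [2] when utilities are private, since a manager can simulate all the network nodes.

**Corollary 1.** *For all $M\ge2$, $r>0$ and $k\ge1$,*

$$
c(1+r)^{-Ck}\le\tfrac14d_k(M,r)\le e_k(M,r)\le C(1+r)^{-ck}. \tag{3}
$$

*For $\varepsilon$ below an absolute constant, guaranteeing an expected loss of at most $\varepsilon M$ at rate $r$ takes*

$$
\Theta\Big(1+\frac{\log(1/\varepsilon)}{\log(1+r)}\Big)
$$

*iterations. With no restriction on the number of iterations, it takes $\Theta(M\log(1/\varepsilon))$ bits in total.*

*Proof:* See Appendix A.

## IV. An Optimum Achieving Quantization Scheme

Put $f_i=U_i(0)-U_i$. Each $f_i$ is convex and 1-Lipschitz with $f_i(0)=0$, and the task is to minimize $F(\boldsymbol x)=\sum_if_i(x^i)$. We omit the index $i$ when discussing one link.

Each agent represents $f$ by a tree of increasingly accurate affine pieces. For an interval $I$, let $\Delta(I)$ be the largest vertical distance between $f$ and its chord over $I$. Set $\theta_n=8\cdot4^{-n}$. The nodes of the tree are called *cells*, and $\theta_Q=\theta_n$ for a cell $Q$ at level $n$. A *subtree* is a nonempty set of cells that contains the ancestors of its members.

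**Lemma 1.** *There is a rooted tree in which each cell $Q$ has a closed interval $I_Q$ and an affine function $\ell_Q$. The root has level $0$, interval $[0,1]$ and function $-1$. Moreover:*

*(a) A cell has at most 193 children, whose intervals lie in its own. The intervals at each level form a minimal cover of $[0,1]$.*

*(b) $0\le f-\ell_Q\le\theta_Q$ on $I_Q$. Unless $I_Q=[0,1]$, we have $\Delta(I_Q)\ge\theta_Q/24$.*

*(c) Each cell has a self-delimiting codeword. The codewords of $Q$ and its ancestors determine the intervals and affine functions of the children of $Q$, by a rule independent of $f$.*

*(d) For every finite subtree $T$ and integer $m\ge0$, the codewords of the cells in $T$, or at most $m$ levels below a cell of $T$, have total length at most $C2^m|T|$.*

*Proof:* See Appendix C.

In a minimal cover ordered from left to right, two distinct intervals intersect exactly when they are consecutive. In particular, each point lies in at most two cells of a level.

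Fix an integer $m\ge2$ and let $\eta=4^{1-m}$. For each agent, the manager keeps an affine lower bound $\ell_k$ on $f$, whose negative slope acts as a price. Initially $\ell_1=-6$ and only the root is revealed. Iteration $k$ of the scheme $\mathcal Q_m$ has three steps.

1. **Request.** On each link, the manager sends the address of a deepest revealed cell $P_k$ among those satisfying
$$
\min_{I_Q}(\ell_Q-\ell_k)\le\theta_Q. \tag{4}
$$

2. **Reply.** Let $O_k$ consist of the cells reachable from $P_k$, or from an ancestor of $P_k$, by at most 200 moves between intersecting, already revealed cells of the same level. The agent reveals all descendants at most $m$ levels below the cells of $O_k$. It sends the required codewords in breadth-first order and never repeats one.

3. **Update.** Let $\underline f(y)$ be the maximum of $\ell_Q(y)$ over revealed cells containing $y$. Let $\hat f:\mathbb R\to\mathbb R$ be the supremum of the affine functions with slope in $[-1,1]$ that lie below $\underline f$ on $[0,1]$. The manager chooses
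$$
\boldsymbol x_k\in\arg\min_{\boldsymbol x\in\mathcal X}\sum_i\hat f_i(x^i).
$$
By the optimality conditions, there are supporting lines $h_{i,k}$ of $\hat f_i$ at $x_k^i$ such that $\boldsymbol x_k$ also minimizes $\sum_ih_{i,k}(x^i)$ over $\mathcal X$. The manager sets
$$
\ell_{i,k+1}=\eta\,\ell_{i,k}+(1-\eta)h_{i,k}. \tag{5}
$$

The averaging in (5) prevents $f-\ell_k$ from shrinking anywhere by more than a fixed factor in one iteration. This is what bounds the traffic on each individual link.

**Theorem 3.** *There is an absolute constant $C_0\ge1$ such that, for all $M$, $\mathcal X$ and $U_i\in\mathcal U$, the scheme $\mathcal Q_m$ has rate $C_0m2^m$ and satisfies*

$$
L_k\le7M\,(8\cdot4^{-m})^k\qquad\text{for all }k\ge1 .
$$

*Proof:* See Appendix C.

For $m=2$, this gives $L_k\le7M2^{-k}$ at a constant rate. Every iterate is feasible. Delivering the final allocation to the agents with precision $\varepsilon$ adds $\lceil\log_2(1/\varepsilon)\rceil$ bits per link.

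Under the curvature assumptions of [2], the dual variables converge at the same speed.

**Corollary 2.** *Let $\mathcal X=\{\boldsymbol x\in[0,1]^M:A\boldsymbol x=\boldsymbol b\}$, with $A$ of full row rank. Suppose each $U_i''$ is continuous and negative on $[0,1]$, and $\boldsymbol x^\star\in(0,1)^M$ has multiplier $\boldsymbol\lambda^\star$. Under $\mathcal Q_m$, the manager can compute $\boldsymbol\lambda_k$ without further communication such that*

$$
\limsup_{k\to\infty}\frac1k\log\big(\|\boldsymbol x_k-\boldsymbol x^\star\|_2^2+\|\boldsymbol\lambda_k-\boldsymbol\lambda^\star\|_2^2\big)\le\log(8\cdot4^{-m}).
$$

*Proof:* See Appendix D.

## V. Conclusions

With private scalar utilities and a manager that knows the constraints, the optimal speed of exponential convergence at $r$ bits per agent and iteration is $\Theta(\log(1+r))$. It is asymptotic to $2\log r$ at high rates. Network size, conditioning and nonsmoothness do not affect these statements.

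The results concern communication only. The constants have not been optimized, and building an agent's tree can take time exponential in its depth. The scheme also relies on a manager and on variable-length messages. We do not know whether fixed-length messages on every link achieve the same trade-off.

## Appendix A: Proof of Theorem 1 and Corollary 1

We use Theorems 2 and 3, which are proved independently below.

*Upper bounds.* If $r\ge8C_0$, take the largest $m$ with $C_0m2^m\le r$. Then $m\ge2$ and $2^m\ge cr/\log r$, so

$$
e_k\le7\min\{1/2,\ C(\log r)^2/r^2\}^k. \tag{6}
$$

If $r<8C_0$, let $K=\lceil8C_0/r\rceil$. Perform one step of $\mathcal Q_2$ at each multiple of $K$, and send nothing otherwise. Output the latest allocation, or any feasible point before the first step. This has rate $r$ and gives $e_k\le7\cdot2^{-\lfloor k/K\rfloor}$. The two cases prove the upper bound in (3).

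*Lower bounds.* For $r\le1$, take $q=16$ in (2), so that $\nu\le2+6rk$. For $r>1$, take $q=16\lceil r\rceil$, so that $\nu\le7k$. This proves the lower bound in (3). The first claim of Theorem 1 and the iteration count follow.

For large $r$, take $q=\lceil r\log r\rceil$. Then

$$
-\gamma\le2\log(64q)\,\frac{1+24/\log r}{1-8/q}\le2\log r+2\log\log r+C.
$$

Together with (6), this proves the second claim of Theorem 1. Bounded values of $r$ are absorbed into $C$.

Finally, suppose the agents send $B$ bits in expectation. For any $k$, (2) with $q=16$ and $r=B/(Mk)$ gives an expected loss of at least $cMe^{-CB/M}$. Hence $B=\Omega(M\log(1/\varepsilon))$ is necessary, and $\mathcal Q_2$ attains this order. ∎

## Appendix B: Proof of Theorem 2

### A. The Random Utilities

Let $\rho=1/(64q)$ and $H=\lceil\nu\rceil+1$. Fix a smooth function $\chi$ supported in $(-1,1)$, equal to $1$ on $[-1/2,1/2]$, with $|\chi'|\le4$.

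Consider the tree of words over $\{0,\dots,2q-2\}$. For each word $v$ of length $|v|<H$, the two agents of a pair hold *digits* $\alpha_v$ and $\beta_v$. All digits, in all pairs, are independent and uniform on $\{0,\dots,q-1\}$. Set $w_v=0$ for $|v|=H$, and recursively define

$$
w_v(\xi)=-8\rho\,\alpha_v\chi(\xi)+\rho\sum_{j=0}^{2q-2}w_{vj}\Big(\frac{\xi-4\rho j}{\rho}\Big).
$$

By induction, $w_v$ is supported in $(-1,1)$ and $|w_v'|\le1/2$. Indeed, the terms of the sum have disjoint supports inside the region where $\chi=1$, and the first term has derivative at most $32\rho q=1/2$ in absolute value.

Define $f$ by $f(0)=0$ and $f'(x)=\frac12(\xi+w_\emptyset(\xi))$, where $\xi=2x-1$. Define $\tilde w_v$ and $\tilde f$ from $\beta$ in the same way. The utilities of the pair are $-f(x)$ and $-\tilde f(1-x)$, and both belong to $\mathcal S$. An unpaired agent receives a fixed utility.

The optimum of the pair corresponds to the unique root $\xi^\star$ of $2\xi+w_\emptyset(\xi)+\tilde w_\emptyset(\xi)$. For $j=\alpha_v+\beta_v$ and $\xi=4\rho j+\rho\zeta$ with $|\zeta|\le1$,

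$$
2\xi+w_v(\xi)+\tilde w_v(\xi)=\rho\big(2\zeta+w_{vj}(\zeta)+\tilde w_{vj}(\zeta)\big).
$$

Define the *true path* by starting at the empty word and appending $\alpha_v+\beta_v$ at each word $v$. Put $\xi_v=\sum_{n\le|v|}4\rho^nv_n$. The identity shows that $|\xi^\star-\xi_v|\le\rho^{|v|}$ for every $v$ on the true path.

Express one agent's allocation $x_k^i$ as an estimate $\hat\xi$ of $\xi^\star$, so that $|x_k^i-x^{i\star}|=|\hat\xi-\xi^\star|/2$. Let $D\le H$ be the largest integer such that $|\hat\xi-\xi_v|<2\rho^{|v|}$ for all true-path words with $1\le|v|\le D$. If $D<H$, then $|\hat\xi-\xi^\star|\ge\rho^{D+1}$. In all cases,

$$
|x_k^i-x^{i\star}|^2\ge\tfrac14\big(\rho^{2(D+1)}-\rho^{2H}\big). \tag{7}
$$

### B. Exposed Digits

Fix a pair, and condition on all random seeds and on the other agents' utilities. Let $\Pi_t$ be the pair's messages through iteration $t$. All other messages through iteration $t$ are then functions of $\Pi_{t-1}$. Let $B$ be the expected length of $\Pi_k$.

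The inputs $(\alpha,\beta)$ consistent with $\Pi_t$ form a product set. Thus $\alpha$ and $\beta$ are independent given $\Pi_t$. Also, the conditional law of $\alpha$ depends only on $\Pi_{t-1}$ and the first agent's $t$th message.

Let $\alpha_{\prec v}$ denote the digits at the strict ancestors of $v$. Let $\pi_t(\alpha,v)$ be the conditional probability of the realized value of $\alpha_v$, given $\Pi_t$ and $\alpha_{\prec v}$. Call $\alpha_v$ *exposed by time $t$* if $\pi_s(\alpha,v)\ge8/q$ for some $s\le t$. Use the same definition for $\beta_v$. A word is exposed when either of its digits is. If no time is stated, it is $k$.

**Lemma 2.** *The expected number of exposed words on the true path is at most $\min\{B,\ k+8B/q\}$.*

*Proof:* We first count exposed digits in the whole tree. For fixed $v$ and $a$, the process

$$
Z_t^a=q\Pr\{\alpha_v=a\mid\Pi_t,\alpha_{\prec v}\}
$$

is a martingale starting at $1$. Let $\tau_a$ be the first time it is at least $8$, or $k$ if there is no such time. The function $\kappa(z)=z\log z-z+1$ is convex and nonnegative, and $\kappa(z)\ge z$ for $z\ge8$. Optional stopping gives

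$$
\Pr\{\alpha_v\text{ is exposed}\}
=\frac1q\sum_a\mathsf E\big[Z^a_{\tau_a}\mathbf 1\{Z^a_{\tau_a}\ge8\}\big]
\le\frac1q\sum_a\mathsf E\,\kappa(Z_k^a)
=I(\alpha_v;\Pi_k\mid\alpha_{\prec v}).
$$

Order the words with ancestors first. Since the digits are independent, conditioning on all earlier digits of $\alpha$ can only increase the last expression. By the chain rule, the expected number of exposed digits of both agents is at most

$$
I(\alpha;\Pi_k)+I(\beta;\Pi_k)\le I(\alpha,\beta;\Pi_k)\le B. \tag{8}
$$

The last step uses that the messages are prefix-free. This proves the first bound.

Call a digit *premature* if its word lies on the true path, it is first exposed at some time $t$, and some strict ancestor of its word was not exposed by time $t-1$. At each time, only the shallowest unexposed word of the true path can become exposed without a premature digit. Hence the number of exposed words on the path is at most $k$ plus the number of premature digits.

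Fix $v$ and $t$, and condition on $(\alpha,\Pi_{t-1})$. This determines whether $\alpha_v$ is first exposed at time $t$. For $v$ to lie on the true path, the digits $\beta_{\prec v}$ must take prescribed values. The conditional probability of these values is the product of the corresponding numbers $\pi_{t-1}(\beta,u)$ over the strict ancestors $u$ of $v$. Each factor is determined by the conditioning, and $\alpha_v$ can be premature only if some factor is below $8/q$. Therefore

$$
\Pr\{\alpha_v\text{ is premature and first exposed at }t\}\le\frac8q\Pr\{\alpha_v\text{ is first exposed at }t\}.
$$

The same holds for $\beta_v$. Summing over $v$ and $t$ and using (8) proves the second bound. ∎

### C. Completion of the Proof

By symmetry, assume that $\hat\xi$ is a function of $(\alpha,\Pi_k)$. For $n<H$, let $v$ be the true-path word of length $n$. Condition on $v$, $\alpha$, $\Pi_k$ and $\beta_{\prec v}$. These determine whether $D\ge n$.

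The centers $\xi_{vj}$ are $4\rho^{n+1}$ apart, so at most one value of $\beta_v$ gives $D\ge n+1$. By the product structure, the conditional probability that $\beta_v$ takes this value and is unexposed is at most $8/q$. Thus

$$
\Pr\{D\ge n+1,\ v\text{ is unexposed}\}\le\frac8q\Pr\{D\ge n\}.
$$

Sum over $n$ and add the exposed words using Lemma 2. After rearranging,

$$
(1-8/q)\,\mathsf E[D+1]\le1+\min\{B,\ k+8B/q\}.
$$

Now remove the conditioning and average over the $2N$ paired agents. The average of $B$ is at most $rMk/N\le3rk$. Since the right side is concave and increasing in $B$, the average of $D+1$ is at most $\nu$. By (7) and Jensen's inequality,

$$
\mathsf E\|\boldsymbol x_k-\boldsymbol x^\star\|_2^2\ge\frac{2N}{4}\big(\rho^{2\nu}-\rho^{2H}\big)\ge\frac M{12}\rho^{2\nu}.\qquad∎
$$

## Appendix C: Proof of Theorem 3

We first construct the tree, then bound the number of cells that the scheme can visit, and finally analyze the scheme. Derivatives are understood almost everywhere. We use that $\Delta$ is monotone under inclusion, and that $\Delta(I)$ is at most the oscillation of $f-\ell$ on $I$ for any affine $\ell$.

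### A. Proof of Lemma 1

A cell with interval $[a,b]$ also carries two auxiliary points $a'<a$ and $b'>b$. Write $\theta=\theta_Q$ and $g=f-\ell_Q$. In addition to (b), we maintain

$$
-\frac{\theta}{a-a'}\le g'\le\frac{\theta}{b'-b}\quad\text{on }[a,b]. \tag{9}
$$

The root has $a'=-1$ and $b'=2$. Convexity and $0\le g\le\theta$ give $-\theta/(y-a)\le g'(y)\le\theta/(b-y)$. Combining this with (9),

$$
-\frac{2\theta}{y-a'}\le g'(y)\le\frac{2\theta}{b'-y}. \tag{10}
$$

Define

$$
s(y)=\log\frac{y-a'}{b'-y},\qquad\Phi_Q=s(b)-s(a).
$$

By (10), $g$ is $2\theta$-Lipschitz in the coordinate $s$. The root has $\Phi_Q=\log4$, and every cell will have $\Phi_Q\ge1$.

*Step 1: Candidate intervals.* Put $\tau=\theta/96$. Divide $[a,b]$ into $\lceil480\Phi_Q\rceil$ grid steps of equal $s$-length.

Extending an interval $[u,v]$ by one grid step, to $[u,v_+]$, increases $\Delta$ by at most $\tau$. To see this, let $\sigma$ be the slope of the new chord of $g$. We have $\sigma\ge-\theta/(v_+-u)$ and $\sigma\ge-2\theta/(u-a')$, so $-\sigma\le3\theta/(v_+-a')$. At $y\in[v,v_+]$, the new chord exceeds $g$ by

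$$
g(v_+)-g(y)-\sigma(v_+-y)\le5\theta\,\big(s(v_+)-s(y)\big)\le\tau.
$$

On $[u,v]$, it therefore exceeds the old chord by at most $\tau$. The same argument applies to a leftward extension.

If $\Delta([a,b])\le12\tau$, take $[a,b]$ as the only candidate. Otherwise, partition it from left to right, ending each piece at the first grid point where $\Delta\ge\tau$, or at $b$. Every piece has $\Delta\le2\tau$, and all but possibly the last have $\Delta\ge\tau$. The total variation of $g$ is at most $2\theta=192\tau$, so there are between 2 and 193 pieces.

Suppose the last piece $[v,b]$ has $\Delta<\tau$, and let $[u,v]$ be its predecessor. If $\Delta([u,b])\le12\tau$, merge the two pieces.

Otherwise, the chord over $[u,b]$ exceeds $f(v)$ by some $\delta\ge10\tau$. Let $J$ be the jump in slope at $v$ of the piecewise linear interpolant of $f$ at $u,v,b$. Put $l=\frac12\min\{v-u,b-v\}$, so that $\delta\le2Jl$. The interpolant is within $2\tau$ of $f$, and hence

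$$
\Delta([v-l,b])\ge J\frac{l(b-v)}{l+b-v}-2\tau\ge\frac\delta3-2\tau>\tau.
$$

Also $s(v)-s(v-l)\le\log2+\log\frac32$. Extend the last piece leftward along the grid until its $\Delta$ first reaches $\tau$. It then has $\Delta\le2\tau$, and the extension has $s$-length less than 2.

In all cases the candidates cover $[a,b]$ and have $\Delta\le12\tau=\theta/8$. Each has $\Delta\ge\tau=(\theta/4)/24$ unless it equals $[0,1]$. They form a partition, apart from at most one extension of $s$-length less than 2.

*Step 2: Data of a candidate $[u,v]$.* Round $g(u)$ and $g(v)$ down to multiples of $\theta/8$. Add the affine interpolant of the rounded values to $\ell_Q$, and subtract $\theta/8$. The result $\tilde\ell$ satisfies $0\le f-\tilde\ell\le\theta/4$ on $[u,v]$.

The slopes of $\tilde\ell$ and $\ell_Q$ differ by at most $2\theta/(v-u)$. By (10), the candidate satisfies (9), with $\theta/4$ in place of $\theta$, if its auxiliary points are defined by

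$$
\frac{v-u}{u-u'}=8\,\frac{v-a'}{u-a'},\qquad\frac{v-u}{v'-v}=8\,\frac{b'-u}{b'-v}.
$$

Its value of $\Phi$ is $\log(1+\frac{v-u}{u-u'})+\log(1+\frac{v-u}{v'-v})$, so

$$
2\log9\le\Phi\le s(v)-s(u)+2\log9. \tag{11}
$$

From the candidates of all level-$n$ cells, retain a minimal subfamily covering $[0,1]$. These are the cells of level $n+1$. This proves (a) and (b).

*Step 3: Codewords.* The codeword of $Q$ gives the number of retained children, their rounded values and their endpoints. An endpoint is specified by the nearer end of the grid and its distance $j$ from that end in grid steps. An Elias code [17] uses $O(1+\log(1+j))$ bits for $j$. All remaining data follow from the formulas above, which proves (c).

Let $\omega_Q$ be the largest $s$-distance from a point of the partition in Step 1 to the nearer end of $[a,b]$. The codeword has length at most $C(1+\log(1+\omega_Q))$.

Let $\psi(x)=x-\log(1+x)$ for $x\ge0$. This function is increasing and 1-Lipschitz, and

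$$
\psi(x+y)-\psi(x)-\psi(y)=\log\frac{(1+x)(1+y)}{1+x+y}\ge\max\Big\{0,\ \log\frac{1+\min\{x,y\}}2\Big\}.
$$

Apply this first at a partition point attaining $\omega_Q$, and then at the other partition points. By (11), the children $Q'$ of $Q$ satisfy

$$
\sum_{Q'}\Phi_{Q'}\le\Phi_Q+C,\qquad
\sum_{Q'}\psi(\Phi_{Q'})\le\psi(\Phi_Q)-\log(1+\omega_Q)+C.
$$

For a finite subtree $S$, let $\partial S$ be the children of its cells that lie outside $S$. Summing over $Q\in S$ and cancelling gives

$$
\sum_{Q\in\partial S}\Phi_Q\le C|S|,\qquad\sum_{Q\in S}(\text{codeword length of }Q)\le C|S|. \tag{12}
$$

*Step 4: Number of descendants.* Divide $I_Q$ into $\lceil\Phi_Q\rceil$ segments of $s$-length at most 1. For an interval $I$, let $V(I)$ be the increase of $f'$ over its interior, so that $\Delta(I)\le|I|V(I)$. By (10), each segment $I$ has $|I|V(I)\le4(e-1)\theta<7\theta$.

Consider the cells $j$ levels below $Q$ that lie in the interior of one segment. Each has $\Delta\ge4^{-j}\theta/24$, and no point lies in more than two of them. The Cauchy–Schwarz inequality gives

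$$
\sum_{Q'}\sqrt{|I_{Q'}|V(I_{Q'})}\le2\sqrt{7\theta},
$$

so there are at most $C2^j$ such cells. Each segment endpoint lies in at most two further cells. Hence $Q$ has at most $C\Phi_Q2^j$ descendants $j$ levels down.

The cells in (d) form a subtree. Each of them lies in $T$, in $\partial T$, or at most $m$ levels below a cell of $\partial T$. By the first inequality in (12), there are at most $C2^m|T|$ of them. The second inequality now proves (d). ∎

### B. A Counting Lemma

**Lemma 3.** *Let $0<\eta\le1/4$ and $G_t=f-\ell_t$ for $1\le t\le k$, where the $\ell_t$ are affine and $\ell_1=-6$. Suppose that $0<G_t\le8$ and $G_{t+1}\ge\eta G_t$ on $[0,1]$. Put $G_*=\min_tG_t$. Then at most $Ck\log(1/\eta)$ cells satisfy*

$$
I_Q\ne[0,1]\quad\text{and}\quad\min_{I_Q}G_*\le\Delta(I_Q)/8.
$$

*Proof:* Let $W=\max_t|G_t'|/G_t$. We first prove

$$
\int_0^1W\le Ck\log(1/\eta), \tag{13}
$$

and then show that the number of cells is at most $C\int_0^1W$.

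Write $G=G_t$ and $\tilde G=G_{t+1}=G+a$, where $a$ is affine. Let $R_t=\max\{1,\max\tilde G/G\}$. On each of the intervals $\{a\ge0\}$ and $\{a\le0\}$, the function $|a|/G$ has convex superlevel sets and is therefore unimodal. It follows that

$$
\int_0^1\big|(\log\tilde G-\log G)'\big|\le2\log R_t+2\log(1/\eta). \tag{14}
$$

To control $R_t$, define

$$
\Psi(G)=\max_{y,z\in[0,1]}\frac{|y-z|}{G(y)G(z)}.
$$

Clearly $\Psi(\tilde G)\le\eta^{-2}\Psi(G)$. If $R_t>1$, choose $w$ with $a(w)=(R_t-1)G(w)$. The identity $(z-y)a(w)=(z-w)a(y)+(w-y)a(z)$ gives

$$
|z-y|(R_t-1)\le\Psi(G)\big(G(z)|a(y)|+G(y)|a(z)|\big)\le2\eta^{-2}\Psi(G)\tilde G(y)\tilde G(z),
$$

because both $G$ and $|a|$ are at most $\tilde G/\eta$. In all cases, therefore,

$$
R_t\Psi(G_{t+1})\le3\eta^{-2}\Psi(G_t).
$$

Since $\Psi(G_1)\le1/25$ and $\Psi(G_k)\ge1/64$, we obtain $\sum_t\log R_t\le Ck\log(1/\eta)$. Now $W$ is at most $|(\log G_1)'|\le1/5$ plus the sum of the integrands in (14). This proves (13).

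We divide the cells to be counted into two types. Write $\Delta=\Delta(I_Q)$, and recall that $\theta_Q/24\le\Delta\le\theta_Q$.

*Type 1: $\max_{I_Q}G_*\ge\Delta/4$.* Let $Y_Q=\{y\in I_Q:\Delta/8\le G_*(y)\le\Delta/4\}$. Since $|(\log G_*)'|\le W$, we have $\int_{Y_Q}W\ge\log2$. For a given $y\in Y_Q$, the value $G_*(y)$ restricts $Q$ to a bounded number of levels, with at most two cells per level. Thus there are at most $C\int W$ cells of this type.

*Type 2: $G_*<\Delta/4$ throughout $I_Q$.* On $[0,1]^2$, define

$$
D_f(y,z)=f(y)-f(z)-f'(z)(y-z),\qquad d\mu=\frac{dy\,dz}{(y-z)^2},
$$

and let

$$
Z_Q=\{(y,z)\in I_Q^2:\ \Delta/4\le D_f(y,z)\le3\Delta/2\}.
$$

We claim that $\mu(Z_Q)\ge\log(10/9)$.

Write $I_Q=[u,v]$. Subtract an affine function from $f$ to obtain $g$ with $g(u)=g(v)=\Delta$ and minimum $g(y_0)=0$. By reflection, assume $v-y_0\le y_0-u$. Take $z\in(y_0,v)$ with $g(z)\ge\Delta/2$. For $\sigma\in[\Delta/4,\Delta/2]$, put

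$$
y=z-\frac{g(z)+\sigma}{g'(z)}.
$$

Convexity gives $g'(z)\ge g(z)/(z-y_0)$, so $z-y\le2(z-y_0)$ and $y\in I_Q$. Also $D_f(y,z)=g(y)+\sigma$, so $(y,z)\in Z_Q$. Integrating first over these $y$, and then substituting $\zeta=g(z)$, gives

$$
\mu(Z_Q)\ge\int_{\Delta/2}^{\Delta}\Big(\frac1{\zeta+\Delta/4}-\frac1{\zeta+\Delta/2}\Big)d\zeta=\log\frac{10}9 .
$$

For $(y,z)\in Z_Q$, some $t$ has $G_t(y)<\Delta/4\le D_f(y,z)$. Since $D_f$ is unchanged by subtracting an affine function from $f$, this means $G_t(z)+G_t'(z)(y-z)<0$. Hence $Z_Q$ lies in the set

$$
\{(y,z):|y-z|\,W(z)>1\},
$$

whose $\mu$-measure is at most $2\int W$. Each pair $(y,z)$ lies in a bounded number of sets $Z_Q$, because $D_f(y,z)$ restricts the level. Thus there are at most $C\int W$ cells of this type as well. ∎

### C. Analysis of the Scheme

On one link, put $G_k=f-\ell_k$. Call a cell *active* at time $k$ if $\min_{I_Q}G_k\le\theta_Q$, and *near* if $\min_{I_Q}G_k\le2\theta_Q$. Both properties pass to ancestors. By Lemma 1(b), active cells satisfy (4), and cells satisfying (4) are near.

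**Lemma 4.** *For every $k$:*

*(i) $0<G_k\le8$, the slope of $\ell_k$ is in $[-1,1]$, and $G_k\ge\eta G_{k-1}$ if $k>1$.*

*(ii) Every near cell is revealed before iteration $k$.*

*(iii) Every active cell belongs to $O_k$.*

*(iv) The model in iteration $k$ satisfies $(1-\eta)f+\eta\ell_k\le\hat f\le f$ on $[0,1]$.*

*Proof:* We use induction. For $k=1$, we have $5\le G_1\le7$, so only the root is near. Thus (i) and (ii) hold.

Assume (i) and (ii) at time $k$. The root is active, so $P_k$ exists. The near cells of level $n$ are those meeting the interval $\{G_k\le2\theta_n\}$, and they are consecutive. The variation of $G_k$ on this interval is at most $4\theta_n$. By Lemma 1(a),(b), at most 192 cells of level $n$ lie in its interior, and at most four contain an endpoint.

An active cell is revealed and satisfies (4), so its level is at most that of $P_k$. The cell $P_k$ and its ancestors are near. The active cell is therefore joined to one of them by fewer than 200 moves through near cells, all of which are revealed. This proves (iii).

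For $y\in[0,1]$, choose $n$ with $\theta_{n+1}<G_k(y)\le\theta_n$. Take a cell of level $n+m$ containing $y$. Its level-$n$ ancestor is active, so the cell is revealed after the reply. Hence

$$
0\le f(y)-\underline f(y)\le\theta_{n+m}=\eta\theta_{n+1}\le\eta G_k(y).
$$

The function $f-\eta G_k=(1-\eta)f+\eta\ell_k$ is convex and 1-Lipschitz, and it lies below $\underline f$. This proves (iv).

The function $f-h_k$ is nonnegative and 2-Lipschitz. By (iv), it is at most $8\eta\le2$ at the agent's allocation, and so at most $4$ everywhere. Since $G_{k+1}=\eta G_k+(1-\eta)(f-h_k)$, (i) holds at time $k+1$.

Finally, let $Q$ be a level-$n$ cell that is near at time $k+1$. Then $\min_{I_Q}G_k\le2\theta_n/\eta\le4^m\theta_n$. Its ancestor at level $\max\{n-m,0\}$ is therefore active at time $k$ and belongs to $O_k$. This proves (ii) at time $k+1$. ∎

*Convergence.* Let $F^\star=\min_{\mathcal X}F$, and define

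$$
\Gamma_k=F^\star-\min_{\mathcal X}\sum_i\ell_{i,k}(x^i),\qquad
v_k=\sum_i\hat f_i(x_k^i)=\min_{\mathcal X}\sum_ih_{i,k}(x^i).
$$

Lemma 4(iv) gives $(1-\eta)F(\boldsymbol x_k)+\eta(F^\star-\Gamma_k)\le v_k\le F^\star$. Therefore

$$
(1-\eta)L_k+(F^\star-v_k)\le\eta\Gamma_k, \tag{15}
$$

and both terms on the left are nonnegative. By (5),

$$
\Gamma_{k+1}\le\eta\Gamma_k+(1-\eta)(F^\star-v_k)\le2\eta\Gamma_k.
$$

Since $\Gamma_1\le7M$, we conclude that $L_k\le2\eta\Gamma_k\le7M(2\eta)^k$, where $2\eta=8\cdot4^{-m}$.

*Bits sent by the manager.* Let $n_t$ be the level of $P_t$. The cell $P_1$ is the root. For $t>1$, the last paragraph of the proof of Lemma 4 shows that the ancestor of $P_t$ at level $\max\{n_t-m,0\}$ belongs to $O_{t-1}$. In particular, $n_t\le n_{t-1}+m$, and so $\sum_{t\le k}|n_t-n_{t-1}|\le2mk$.

The manager sends $n_t-n_{t-1}$ in signed unary. It then identifies that ancestor among the at most 401 cells of $O_{t-1}$ at its level, and sends at most $m$ child indices. The total through iteration $k$ is at most $Cmk$ bits.

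*Bits sent by the agent.* Consider the cells that are near at some time $t\le k$. By Lemma 4(ii), their levels are at most $mk$. If such a cell has level at least 5, its ancestor $Q$ five levels higher satisfies $\min_{I_Q}G_*\le\theta_Q/512$. Either $I_Q=[0,1]$, which occurs at most once per level, or $Q$ is counted in Lemma 3. Since the tree has bounded degree, at most $Cmk$ cells are near at some time $t\le k$.

Let $T$ consist of all cells within 200 positions, on the same level, of one of these cells. The parents of intersecting cells intersect or coincide, so $T$ is a subtree. It has at most $Cmk$ cells and contains $O_1,\dots,O_k$. No codeword is sent twice. By Lemma 1(d), the agent sends at most $Cm2^mk$ bits through iteration $k$.

Both ends know $O_t$ and can parse every message from their shared history, so the messages are prefix-free. This completes the proof of Theorem 3. ∎

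## Appendix D: Proof of Corollary 2

Here the implied constants may depend on the problem, but not on $k$. Strong concavity and Theorem 3 give $\|\boldsymbol x_k-\boldsymbol x^\star\|_2^2=O((2\eta)^k)$.

Let $\boldsymbol p_k$ be the vector of slopes of the $h_{i,k}$, and put $g_i=f_i-h_{i,k}\ge0$. By (15),

$$
\sum_ig_i(x^{i\star})\le F^\star-v_k=O((2\eta)^k).
$$

Choose $K$ so large that $f_i''\le K$ and $x^{i\star}\pm2/K\in[0,1]$ for all $i$. Since $|g_i'|\le2$, we may evaluate $g_i$ at $x^{i\star}-g_i'(x^{i\star})/K$. Nonnegativity there gives $g_i'(x^{i\star})^2\le2Kg_i(x^{i\star})$. Hence

$$
\|\boldsymbol p_k-\nabla F(\boldsymbol x^\star)\|_2^2=O((2\eta)^k).
$$

Because $\nabla F(\boldsymbol x^\star)=-A^\top\boldsymbol\lambda^\star$, the choice $\boldsymbol\lambda_k=-(AA^\top)^{-1}A\boldsymbol p_k$ proves the claim. ∎
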